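# WHEN IS ALMOST EVERY MINIMAL SOLUTION OF A UNIFORMLY CONVEX SET OPTIMIZATION PROBLEM WEAK HENIG PROPER?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han proved that, under compactness, strict convexity and bounded base assumptions, the weak Henig proper solutions of a set optimization problem are dense in its minimal solutions. We determine exactly which moduli of convexity improve density to full measure. We consider problems on a convex body in $\mathbb R^n$, $n\ge2$, whose objective is cone continuous, has cone compact values, and is cone convex with a nondecreasing modulus $\phi$. The minimal solutions that are not weak Henig proper form a Lebesgue null set for every such problem if and only if $\int_0(\log s/\log\phi(s))^{n-1}\,ds/s=\infty$. If $\phi(s)=\gamma s^p$, they have Hausdorff dimension at most $n-c_np^{-n}$. No differentiability is assumed. If the integral converges, they can fill all but an arbitrarily small part of the feasible set, even for a Lipschitz objective with compact values in $\mathbb R^3$.

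**Keywords.** Density theorem; Hausdorff dimension; Henig proper solution; Modulus of convexity; Nikodym set; Set optimization problem.

## 1. Introduction

Proper efficiency discards efficient solutions with anomalous trade-offs [1, 2, 3]. The usual assurance that little is lost is a density theorem. The first one is due to Arrow, Barankin and Blackwell [4], and versions for Henig proper efficiency can be found in [2, 3, 5].

For set optimization problems, Henig proper and weak Henig proper solutions were defined by Huerga, Jiménez and Novo [6]; see also [7]. Han [8] proved that the nonlinear scalarizing function depends continuously on the Henig dilating cone. Under a strict convexity assumption, he also showed that the weak Henig proper solutions are dense in the minimal solutions and form an arcwise connected set. Contractibility of the minimal solution set was obtained in [9]. For smooth strongly convex problems with finitely many real criteria, the differential topology of the solution set is described in [10].

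Density does not tell us how many solutions are discarded, since a dense subset may have very small measure. We know of no earlier result on this question in set optimization. We answer it for problems with $n\geq 2$ variables whose objective is cone convex with a modulus $\phi$ (Definition 2.2). The answer is governed by

$$I_n(\phi)=\int_0\Big(\frac{\log s}{\log\phi(s)}\Big)^{n-1}\frac{ds}{s},\tag{1.1}$$

where the integral is taken over a small interval to the right of $0$.

Our first aim is to prove that $I_n(\phi)=\infty$ forces the improper minimal solutions to form a null set. In fact, the whole boundary of the minimal solution set is null. This covers strongly convex problems with values in any normed space, without smoothness. Our second aim is a bound on the dimension of this boundary for power moduli. Our third aim is to prove that the integral condition is necessary. Whenever $I_n(\phi)<\infty$, we construct a problem with three criteria in which the weak Henig proper solutions are dense in the minimal solutions, while the improper ones fill nearly the whole feasible set. This cannot happen for a single-valued objective with the componentwise order (Remark 5.1).

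The difficulty is geometric. An improper minimal solution in the interior of the feasible set is the endpoint of a segment of dominated points. However, Nikodym [11] showed that every point of a set of positive measure may be accessible by such a segment. Our main observation is that where many of these segments overlap, a sublevel set must be large, and its reflection then consists of dominated points. We turn this into a counting argument in which sublevel sets replace Whitney cubes. Arguments of this kind for boundaries of domains, and integral tests of the type (1.1), are due to Jones and Makarov [12] and to Koskela and Rohde [13]. The counterexample combines Nikodym's idea with the splitting of triangles used for Besicovitch sets [14, 15]. The additional task is to build convex objectives compatible with the splitting.

Section 2 contains definitions and basic lemmas. Section 3 develops the counting argument, and Section 4 deduces the measure and dimension theorems. Section 5 proves sharpness.

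## 2. Preliminaries

Let $Y$ be a normed space with closed unit ball $B_Y$. Let $C\subseteq Y$ be a closed, convex and pointed cone with nonempty interior, and fix $e\in-\operatorname{int}C$. We assume that $C$ has a base $\bar B$, that is, a convex set generating $C$ with $\bar\varepsilon:=\inf_{b\in\bar B}\|b\|>0$. The Henig dilating cones are

$$C_\varepsilon=\operatorname{cl}\operatorname{cone}(\bar B+\varepsilon B_Y),\qquad 0\le\varepsilon<\bar\varepsilon.$$

Thus $C_0=C$, and $C\setminus\{0\}\subseteq\operatorname{int}C_\varepsilon$ for $\varepsilon>0$. We write $A\le^l_CA'$ if $A'\subseteq A+C$, and $A\ll^l_CA'$ if $A'\subseteq A+\operatorname{int}C$.

Throughout, $n\ge2$ and $K\subseteq\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior. We denote Lebesgue measure by $|\cdot|$, closed Euclidean balls by $B(z,s)$, and boundaries in $\mathbb R^n$ by $\partial$. The letters $c$ and $\Gamma$ denote positive constants that depend only on $n$ and may change from line to line.

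For $F:K\to2^Y$ we consider

$$\text{(SOP)}\qquad\min F(x)\quad\text{subject to}\quad x\in K.$$

**Definition 2.1.** [6, 8] A point $x_0\in K$ is

(i) an $l$-minimal solution if, for $x\in K$, $F(x)\le^l_CF(x_0)$ implies $F(x_0)\le^l_CF(x)$;

(ii) a weak $l$-Henig proper solution if there is $\varepsilon\in(0,\bar\varepsilon)$ such that, for $x\in K$, $F(x)\ll^l_{C_\varepsilon}F(x_0)$ implies $F(x_0)\ll^l_{C_\varepsilon}F(x)$.

We denote these solution sets by $E$ and $H$, and call the points of $E\setminus H$ *improper*.

A set is $C$-compact if each of its covers by sets $V+C$, with $V$ open, has a finite subcover. The mapping $F$ is $C$-continuous if the following holds for every $x_0\in K$ and every open $V\subseteq Y$. If $F(x_0)\subseteq V$, then $F(x)\subseteq V+C$ for $x$ near $x_0$. If $F(x_0)$ meets $V$, then $F(x)$ meets $V-C$ for $x$ near $x_0$.

**Definition 2.2.** A *modulus* is a nondecreasing function $\phi:(0,\infty)\to(0,\infty)$ with $\phi(s)\le s$ for small $s$. We say that (SOP) satisfies $(A_\phi)$ if $F$ is $C$-continuous with nonempty $C$-compact values and, for all distinct $x_1,x_2\in K$ and $\theta\in[0,1]$,

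$$\theta F(x_1)+(1-\theta)F(x_2)\subseteq F(\theta x_1+(1-\theta)x_2)+C,$$

$$\tfrac12F(x_1)+\tfrac12F(x_2)\subseteq F\big(\tfrac{x_1+x_2}2\big)-\phi(\|x_1-x_2\|)\,e+C.$$

Strong convexity is the case $\phi(s)=\gamma s^2$.

**Remark 2.1.** Condition $(A_\phi)$ implies the convexity hypotheses of [8, Theorems 4.1 and 5.2]. Hence $H$ is arcwise connected, and $E=\operatorname{cl}H$ if $\bar B$ is bounded.

For large integers $i$ put

$$\delta_i=\exp(-2^i),\qquad w_i=\log(1/\phi(\delta_i)),\qquad b_i=2^i/w_i\le1.$$

On $[\delta_{i+1},\delta_i]$ we have $b_{i+1}/2\le\log s/\log\phi(s)\le2b_i$. Therefore

$$I_n(\phi)=\infty\iff\sum_i2^ib_i^{\,n-1}=\infty.\tag{2.1}$$

We use the scalarizing function of [16, 8],

$$\xi(x,y,\varepsilon)=\inf\{t\in\mathbb R:F(y)\subseteq te+F(x)+C_\varepsilon\},\qquad\xi(x,y)=\xi(x,y,0).$$

**Lemma 2.1.** ([8, Lemma 2.2 and Theorem 3.2]; [17, Lemmas 2.2–2.4]) *Let $F$ be $C$-continuous with nonempty $C$-compact values.*

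(i) *$\xi$ is real valued and continuous on $K\times K\times[0,\bar\varepsilon)$.*

(ii) *$\xi(x,x,\varepsilon)=0$ and $\xi(x,z,\varepsilon)\le\xi(x,y,\varepsilon)+\xi(y,z,\varepsilon)$.*

(iii) *$F(x)\le^l_{C_\varepsilon}F(y)$ if and only if $\xi(x,y,\varepsilon)\le0$, and $F(x)\ll^l_{C_\varepsilon}F(y)$ if and only if $\xi(x,y,\varepsilon)<0$.*

(iv) *$x_0\notin H$ if and only if for every $\varepsilon\in(0,\bar\varepsilon)$ there is $x\in K$ with $F(x)\ll^l_{C_\varepsilon}F(x_0)$.*

Write $y\preceq z$ if $F(y)\le^l_CF(z)$, and let $Q(z)=\{y\in K:y\preceq z\}$ be the sublevel set at $z$.

**Lemma 2.2.** *Assume $(A_\phi)$.*

(i) *$Q(z)$ is compact and convex. It equals $\{z\}$ if $z\in E$, and has nonempty interior otherwise. The set $E$ is closed. If $y\notin E$ and $y\preceq z$, then $z\notin E$.*

(ii) *If $\xi(y,z,\varepsilon)\le0$, $t\ge0$ and $z'=z+t(z-y)\in K$, then $\xi(z,z',\varepsilon)\le0$.*

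(iii) *For each compact $K_1\subseteq\operatorname{int}K$ there is $L$ such that $\xi(x,y)\le L\|x-y\|$ for $x,y\in K_1$.*

(iv) *$E\setminus H\subseteq\partial E$. For each $a\in\partial E\cap\operatorname{int}K$ there is a unit vector $d$ such that $\xi(a,a+\delta d)\le-2\phi(\delta)$ whenever $\delta>0$ and $B(a,\delta)\subseteq\operatorname{int}K$.*

*Proof.* Since $F(y)\subseteq\theta F(y)+(1-\theta)F(y)$, condition $(A_\phi)$ shows that $\xi(\cdot,y,\varepsilon)$ is convex and that, for $x_1\ne x_2$,

$$\xi\big(\tfrac{x_1+x_2}2,y\big)\le\tfrac12\xi(x_1,y)+\tfrac12\xi(x_2,y)-\phi(\|x_1-x_2\|).\tag{2.2}$$

(i) Compactness and convexity are clear. By (2.2), $Q(z)\ne\{z\}$ if and only if $\xi(x,z)<0$ for some $x\in K$. In that case $\xi(z,x)>0$, so $z\notin E$. The remaining assertions follow from the continuity of $\xi$ and the transitivity of $\preceq$.

(ii) Write $z=\theta y+(1-\theta)z'$ with $0\le\theta<1$. Then $\xi(z,z',\varepsilon)\le\theta\,\xi(y,z',\varepsilon)\le\theta\,\xi(z,z',\varepsilon)$.

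(iii) By convexity and $\xi(y,y)=0$, we may take $L=\max_{K\times K}\xi/\operatorname{dist}(K_1,\partial K)$.

(iv) Let $a\in\operatorname{int}K$ belong to $\partial E$ or to $E\setminus H$. By (i) or by Lemma 2.1, there are $a_j\to a$, $\varepsilon_j\to0$ and $y_j\ne a_j$ with $\xi(y_j,a_j,\varepsilon_j)\le0$. We may assume that $(a_j-y_j)/\|a_j-y_j\|\to d$. By (ii) and the joint continuity of $\xi$, we have $a\preceq a+\delta d$ whenever $B(a,\delta)\subseteq\operatorname{int}K$. For $z=a+\delta d$ this gives

$$\xi(a,z)\le\xi(a+\tfrac\delta2d,z)\le\tfrac12\xi(a,z)-\phi(\delta),$$

which is the stated inequality. In particular $z\notin E$, so $a\in\partial E$. Finally, $E\cap\partial K\subseteq\partial E$. □

## 3. Volumes of Sublevel Sets and of Dominated Sets

In this section we assume $(A_\phi)$ and fix a compact set $K_0\subseteq\operatorname{int}K$. Choose $s_0\in(0,1)$ such that $K_1=K_0+B(0,3s_0)\subseteq\operatorname{int}K$ and $\phi(s)\le s$ for $s\le s_0$. Choose $L\ge2$ as in Lemma 2.2(iii). Define

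$$v(z,s)=|Q(z)\cap B(z,s)|,\qquad U(z,\rho)=\{y\in K\cap B(z,\rho):z\preceq y\},$$

$$\tau(z)=\operatorname{dist}\big(z,\,Q(z)\cap E\cap K_0\big)\in[0,\infty],\qquad D=\{z\in K:0<\tau(z)<\infty\}.$$

The function $\tau$ is lower semicontinuous, and $D\subseteq K\setminus E$. If $z\notin E$, then $v(z,s)>0$. For $\theta\ge1$ and $y\in U(z,\rho)$, convexity and transitivity give

$$v(z,s)\le v(z,\theta s)\le\theta^nv(z,s),\qquad v(z,s)\le v(y,s+\rho),\qquad\tau(y)\le\tau(z)+\rho.\tag{3.1}$$

Fix an integer $J=J(n)$ with $J>4n+\log_2(2(12J)^n)$, and let $0<\lambda\le1/J$.

**Definition 3.1.** A pair $(z,s)$ with $z\notin E$, $s>0$ and $B(z,s)\subseteq K$ is *stable* if $v(y,s)\le2v(z,s)$ for all $y\in U(z,\lambda s)$. Its *core* is the convex body

$$T(z,s)=2z-\tfrac12(A+\bar a),$$

where $A=Q(z)\cap B(z,\lambda s/2)$ and $\bar a$ is the centroid of $A$.

By Lemma 2.2(ii),

$$T(z,s)\subseteq2z-A\subseteq U(z,\lambda s/2),\qquad|T(z,s)|=2^{-n}v(z,\lambda s/2).\tag{3.2}$$

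**Lemma 3.1.** *There is $c_0=c_0(n)>0$ such that $\tau\ge c_0\lambda^2s$ on the core of every stable pair $(z,s)$.*

*Proof.* Let $A_1=Q(z)\cap B(z,s)$, and let $\|\cdot\|_*$ be the norm with unit ball $A_1-A_1$. Minkowski's inclusion $\bar a-A\subseteq n(A-\bar a)$ (see [18]) gives

$$\tfrac\lambda2(A_1-A_1)\subseteq A-A\subseteq(n+1)(A-\bar a).$$

Hence $T(z,s)+\frac{\lambda}{4(n+1)}(A_1-A_1)\subseteq2z-A$, and this set misses $E$.

Let $y\in T(z,s)$ and $b\in Q(y)\cap E$. Then $\|y-b\|_*\ge\lambda/(4(n+1))$. Put

$$h=\frac{\lambda s}{2\|y-b\|}(y-b),\qquad y'=y+h.$$

By Lemma 2.2(ii), $y\preceq y'$, so $y'\in U(z,\lambda s)$. The convex body $A'=Q(y')\cap B(y',2s)$ contains $A_1$, $y$ and $y'$. By stability, $|A'|\le2^{n+1}|A_1|$.

The volume of a convex body lies between $1/n$ and $1$ times the product of its longest chord parallel to $h$ and the area of its projection on $h^\perp$. This chord has length $\|h\|/\|h\|_*$ for $A_1$ and at least $\|h\|$ for $A'$. Thus $\|h\|_*\le n2^{n+1}$. Together with the lower bound for $\|y-b\|_*$, this gives $\|y-b\|\ge c_0\lambda^2s$. □

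For $y\in D$, let $s^*(y)$ be the supremum of all $s$ such that $y\in\operatorname{int}T(z,s)$ for some stable pair $(z,s)$, with $\sup\emptyset=0$. This function is lower semicontinuous, and it is finite by Lemma 3.1. Put $\sigma(y)=8Js^*(y)$ and

$$\Phi(a,y)=\frac18\int_0^{\sigma(y)}\Big(\frac{\rho}{\sigma(y)}\Big)^{1/8}\,\frac{\mathbf 1_{Q(y)\cap B(y,\rho)}(a)}{v(y,\rho)}\,\frac{d\rho}{\rho},\qquad a\in K,\ y\in D.$$

The kernel $\Phi$ is Borel measurable, and

$$\int_K\Phi(a,y)\,da\le1.\tag{3.3}$$

Thus each point of $D$ distributes at most unit mass among the points that dominate it. The next proposition gives a lower bound for the mass received. We call $(z,s)$ a *state* if $0<\tau(z)\le s$.

**Proposition 3.1.** *Fix $x_0\in K$. Every state $(z,s)$ with $s\le s_0$ has a successor state $(z^+,r)$ such that*

$$z^+\in U(z,r-s),\qquad(1+\lambda)s\le r\le\Gamma s/\lambda,$$

*and one of the following holds.*

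(a) *$r=(1+\lambda)s$ and $v(z^+,r)\ge2v(z,s)$.*

(b) *There is a convex body $T\subseteq U(z,r-s)$ on which $c\lambda^2s\le\tau\le r$, the point $z^+$ maximizes $\xi(\cdot,x_0)$ on $T$, and*

$$\int_T\Phi(a,y)\,dy\ge c\lambda^{n-1}\log(r/s)\qquad\text{for all }a\in Q(z)\cap B(z,s).\tag{3.4}$$

*Proof.* We have $B(z,s)\subseteq K_1$. If $(z,s)$ is not stable, then (a) holds by definition. Assume that it is stable.

*Step 1: choice of a scale.* Let $\Sigma$ be the set of $t\ge s$ for which the core of some stable pair $(z_1,t)$ meets $U(z,\min\{\lambda t,s\})$. Then $s\in\Sigma$. By Lemma 3.1 and (3.1), every $t\in\Sigma$ satisfies $c_0\lambda^2t\le2s$.

Choose $t\in\Sigma$ with $2t>\sup\Sigma$, a corresponding $z_1$, and a point $y_0$ of the intersection. Put

$$r=s+2\lambda t,\qquad M=t/r\ge\tfrac12,\qquad\Omega=U(y_0,\lambda t/2).$$

Then $r\le\Gamma s/\lambda$ and $\Omega\subseteq U(z_1,\lambda t)\cap U(z,r-s)$. In particular, $0<\tau\le r$ on $\Omega$. We claim that

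$$s^*\le\Gamma M^2r\ \text{ on }\Omega,\qquad\log(r/s)\le\Gamma\lambda M^{3/2}.\tag{3.5}$$

Suppose first that $2\lambda t\le s$. If the core of a stable pair of scale $t'\ge2t$ met $\Omega$, then $t'\in\Sigma$, which is impossible. Hence $s^*\le2Mr$ on $\Omega$. Also $\log(r/s)\le2\lambda t/s\le4\lambda M$.

Suppose next that $2\lambda t>s$. Then $M\ge1/(4\lambda)$. Lemma 3.1 gives $s^*\le r/(c_0\lambda^2)$ on $\Omega$, and $\log(r/s)\le\log(\Gamma/\lambda)\le\Gamma\lambda^{-1/2}$. So (3.5) holds in both cases.

*Step 2: choice of a core.* Put $t_1=t/(2J)$ and $V=v(z_1,t)$. For $y\in\Omega$, stability and (3.1) give $2^{-n}V\le v(y,t)\le2V$. Consequently

$$(4J)^{-n}V\le v(y,t_1)\le2V,\qquad(4M)^{-n}V\le v(y,r)\le2^{n+1}V.\tag{3.6}$$

We claim that some $y^*\in U(y_0,(J-1)\lambda t_1)$ satisfies

$$v(y,t_1)\le2v(y^*,t_1),\qquad v(y,r)\le(64M)^{1/4}v(y^*,r)\qquad\text{for all }y\in U(y^*,\lambda t_1).\tag{3.7}$$

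Otherwise there are $y_1,\dots,y_J\in\Omega$ with $y_{j+1}\in U(y_j,\lambda t_1)$ such that each step violates one of these two inequalities. By (3.1), one step divides $v(\cdot,\rho)$ by at most $(1+\lambda t_1/\rho)^n$. Since $J\lambda t_1\le\min\{t_1,r\}$, the product of these losses is at most $3^n$ for $\rho=t_1$ and for $\rho=r$. By (3.6), the first inequality is then violated at most $\log_2(2(12J)^n)$ times, and the second at most $4n$ times. This contradicts the choice of $J$.

Since $B(y^*,t_1)\subseteq B(z_1,t)\subseteq K$, the pair $(y^*,t_1)$ is stable. Let $T\subseteq\Omega$ be its core, and let $z^+$ maximize $\xi(\cdot,x_0)$ on $T$. The lower bound for $\tau$ on $T$ follows from Lemma 3.1.

*Step 3: the mass estimate.* By (3.1) and (3.2), $|T|\ge c(\lambda M)^nv(y^*,r)$. Let $y\in\operatorname{int}T$ and $a\in Q(z)\cap B(z,s)$. Then $a\in Q(y)\cap B(y,r)$ and $\sigma(y)\ge8Jt_1\ge2r$. Restrict the integral defining $\Phi$ to $\rho\in[r,2r]$. By (3.5) and (3.7),

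$$\Phi(a,y)\ge\frac{cM^{-1/4}}{v(y,r)}\ge\frac{cM^{-1/2}}{v(y^*,r)}.$$

Therefore $\int_T\Phi(a,y)\,dy\ge c\lambda^nM^{n-1/2}\ge c\lambda^nM^{3/2}$. Now (3.4) follows from (3.5). □

**Remark 3.1.** Iterating Proposition 3.1 gives a chain of states whose scale exceeds $s_0$ after finitely many steps. The sets $Q(z)\cap B(z,s)$ increase along the chain. The bodies $T$ from different steps have disjoint interiors. Indeed, $\xi(\cdot,x_0)$ is nondecreasing with respect to $\preceq$, and by (2.2) it is smaller than $\xi(z^+,x_0)$ on $\operatorname{int}T$.

## 4. Measure and Dimension of the Improper Solution Set

We keep the notation of Section 3 and put $Z=\partial E\cap K_0$.

**Lemma 4.1.** *For all sufficiently small $\delta>0$ and all positive*

$$\lambda\le\min\Big\{\frac1J,\ \frac{\log\delta}{16n\log\phi(\delta)}\Big\},$$

*we have*

$$\lambda^{n-1}\log(1/\delta)\,\big|Z+B(0,\phi(\delta)/L)\big|\le\Gamma\,\big|\{c\lambda^2\delta\le\tau\le\Gamma\sqrt\delta/\lambda\}\big|.$$

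*Proof.* Let $b\in Z$ and $\rho=\phi(\delta)/L$. Let $z=b+\delta d$, with $d$ as in Lemma 2.2(iv). Then $(z,2\delta)$ is a state, and Lemma 2.2(iii) gives $B(b,\rho)\subseteq Q(z)\cap B(z,2\delta)$.

Run the chain from this state until its scale is at least $\sqrt\delta$. For small $\delta$, the number of steps of type (a) is at most

$$\log_2\big(|K|/|B(b,\rho)|\big)\le2n\log(1/\phi(\delta)).$$

Together these steps increase the logarithm of the scale by at most $\frac18\log(1/\delta)$. Hence the steps of type (b) increase it by at least $\frac14\log(1/\delta)$.

Let $G$ be the set on the right side of the statement. By (3.4) and Remark 3.1,

$$\int_G\Phi(a,y)\,dy\ge c\lambda^{n-1}\log(1/\delta)\qquad\text{for all }a\in B(b,\rho).$$

Integrating over $a\in Z+B(0,\rho)$ and using (3.3) completes the proof. □

**Theorem 4.1.** *Assume that (SOP) satisfies $(A_\phi)$ and $I_n(\phi)=\infty$. Then $|\partial E|=0$. In particular, $|E\setminus H|=0$.*

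*Proof.* Apply Lemma 4.1 with $\delta=\delta_i$ and $\lambda=b_i/(16nJ)$. If $i$ is large and $b_i\ge4^{-i}$, we obtain

$$2^ib_i^{\,n-1}|Z|\le\Gamma\,|\{\delta_{i+1}<\tau\le\delta_{i-2}\}|.$$

The right sides have sum at most $3\Gamma|K|$. The indices with $b_i<4^{-i}$ contribute a finite amount to the divergent series (2.1). Hence $|Z|=0$.

Since $K_0$ was arbitrary and $|\partial K|=0$, we get $|\partial E|=0$. The last assertion follows from Lemma 2.2(iv). □

**Theorem 4.2.** *There is $c_n\in(0,1)$, depending only on $n$, with the following property. If (SOP) satisfies $(A_\phi)$ with $\phi(s)=\gamma s^p$, where $\gamma>0$ and $p\ge2$, then*

$$\dim_{\mathrm H}(E\setminus H)\le\dim_{\mathrm H}\partial E\le n-c_np^{-n}.$$

*The same bound holds for the upper box dimension of $\partial E\cap K_0$, for every compact $K_0\subseteq\operatorname{int}K$.*

*Proof.* Let $\lambda=1/(32nJp)$, $\alpha=c_1\lambda^{n-1}$ and $\beta=2\alpha\lambda$, where $c_1\in(0,1/2]$ will be chosen below. For $R>0$ put

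$$\Psi(z,s)=\min\{R,\ s^{-\alpha}v(z,s)^\beta\},\qquad\Psi(y)=\Psi(y,\tau(y))\quad(y\in D).$$

A step of type (a) does not decrease $\Psi$, because $2^\beta\ge(1+\lambda)^\alpha$. A step of type (b) decreases it by at most $\alpha\log(r/s)\Psi(z,s)$.

For $y$ in the body $T$ of a step of type (b), we have $c\lambda^3r\le\tau(y)\le r\le\Gamma s/\lambda$. By (3.1), $v(y,\tau(y))\ge(c\lambda^3)^nv(z,s)$. Since $\alpha,\beta\le\lambda$, it follows that $\Psi(y)\ge c\Psi(z,s)$, with $c$ independent of $c_1$.

For $a\in D$, run the chain from $(a,\tau(a))$ until its scale is at least $s_0$. By (3.4) and Remark 3.1,

$$\Psi(a)\le s_0^{-\alpha}|K|^\beta+\Gamma\alpha\lambda^{1-n}\int_D\Phi(a,y)\Psi(y)\,dy.$$

Choose $c_1$ with $\Gamma c_1\le1/2$. Integration over $a\in D$ and (3.3) give $\int_D\Psi\le2s_0^{-\alpha}|K|^{1+\beta}$. Letting $R\to\infty$, we get

$$\int_D\tau(y)^{-\alpha}v(y,\tau(y))^\beta\,dy<\infty.$$

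Let $y\in D$ with $\tau(y)\le s_0$, and let $b$ be a point of $Q(y)\cap E\cap K_0$ nearest to $y$. By (2.2) and Lemma 2.2(iii), the set $Q(y)\cap B(y,\tau(y))$ contains the ball with centre $(b+y)/2$ and radius $\gamma\tau(y)^p/L$. Since $np\beta\le\alpha/2$, the function $\tau^{-\alpha/2}$ is integrable on $D$. Hence $|\{0<\tau\le\delta\}|=O(\delta^{\alpha/2})$.

Lemma 4.1 now yields $|Z+B(0,\gamma\delta^p/L)|=O(\delta^{\alpha/4})$. So the upper box dimension of $Z$ is at most $n-\alpha/(4p)=n-c_np^{-n}$. The remaining assertions follow from the countable stability of Hausdorff dimension and Lemma 2.2(iv). □

We do not claim that the order $p^{-n}$ is optimal.

## 5. Sharpness of the Integral Condition

In this section points of $\mathbb R^n$ are written $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and

$$P=\{(t,y):0\le t\le1,\ |y_l|\le t\text{ for }1\le l\le n-1\}.$$

A *line* is the graph of an affine function $y(t)$. For a function $\psi$, the symbol $\psi'_+$ denotes its right derivative with respect to $t$ along a given line. A line is *$\lambda$-admissible* if each $y_l$ has slope in $[-1,1]$ and $|y_l(2\lambda)|\le2\lambda$.

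We first describe one subdivision of $P$. Let $\lambda=1/N$, where $N\ge24$ is an integer, and let $\mu=\lambda^n$. We use planar triangles

$$\Delta=\{(\lambda+g,\ y^0+gu):0\le g\le h,\ u\in I\}.$$

The *sector* of $\Delta$ is obtained by allowing all $g\ge0$. The *positive* triangles are:

- one *wide* triangle, with $y^0=0$, $I=[0,1]$ and $h=1-\lambda$;
- the *thin* triangles $\Delta_j$, $1\le j<1/\mu$, with
$$y^0=\lambda,\qquad I=[1-(j+1)\mu,\ 1-j\mu],\qquad h=\min\Big\{1-\lambda,\ \frac{\lambda-\mu}{(j+1)\mu}\Big\}.$$

Their mirror images under $y\mapsto-y$ are the *negative* triangles. On the positive wide triangle $t-y\ge\lambda$, and on the positive thin ones $0\le t-y\le\lambda-\mu$. These $2/\mu$ triangles have disjoint interiors and lie in $\{|y|\le t\le1\}$.

A *child* of $P$ is a set

$$P'=\{(t,y):(t,y_l)\in\Delta^l\text{ for all }l\},$$

where each $\Delta^l$ is one of these triangles. It is a pyramid whose height $h$, the least of the heights of the $\Delta^l$, lies in $[\lambda/2,1-\lambda]$. If $\Delta^l$ has apex $(\lambda,y_l^0)$ and slope interval $[u_l-r_l,u_l+r_l]$, then

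$$B_{P'}(t,y)=\Big(\frac{t-\lambda}h,\ \Big(\frac{y_l-y_l^0-u_l(t-\lambda)}{hr_l}\Big)_l\Big)$$

maps $P'$ affinely onto $P$. Put $\omega(P')=1$ if all $\Delta^l$ are wide, and $\omega(P')=\lambda$ otherwise. The Lipschitz constant of $B_{P'}$ is at most $\Gamma\omega(P')^{-n-1}$.

A planar line is *adapted* to $\Delta$ if its slope is in $I$ and its point with $t=3\lambda$ lies in the sector of $\Delta$. A line is adapted to $P'$ if each $y_l$ is adapted to $\Delta^l$.

For $x=(t,y)\in P'$, let $\eta(x)\le1/2$ be the least distance from a coordinate $y_l$ to an endpoint of the section of $\Delta^l$ at $t$. We call $x$ *regular* if it lies in the interior of a child $P'$, $t\ge12\lambda$ and $\eta(x)\ge\mu^2$. Its *label* is then

$$\iota=(P',m,\nu),\qquad m=\lceil1/t\rceil,\qquad\nu=\lceil1/\eta(x)\rceil.$$

There are finitely many labels, and each satisfies $1/m\ge6\lambda$ and $\nu\ge2$.

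**Lemma 5.1.** (i) *The points of $P$ that are not regular have measure at most $\Gamma\lambda^n$.*

(ii) *If $\lambda'\le\lambda$ and $B_{P'}$ maps a line to a $\lambda'$-admissible line, then the line is adapted to $P'$. Every line adapted to $P'$ is $\lambda$-admissible.*

*Proof.* (i) Consider a planar point with $2\lambda\le t\le1$ and $0\le y\le t$, and put $g=t-\lambda$. If $t-y\ge\lambda$, it lies in the wide triangle. If $\mu\le t-y\le\lambda-2\mu$, then $(t-y)/g\in[j\mu,(j+1)\mu]$ for some $1\le j<1/\mu$. Moreover $g(j+1)\mu\le t-y+\mu\le\lambda-\mu$, so the point lies in $\Delta_j$.

Hence the triangles miss a length of at most $6\mu$ in each such section. The condition $\eta\ge\mu^2$ excludes a further length of at most $4\mu$. Finally, $|P\cap\{t<12\lambda\}|\le\Gamma\lambda^n$.

(ii) Each coordinate of the line has its slope in the required interval and lies in the sector for $t\ge\lambda+2\lambda'h$. This includes $t=3\lambda$.

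A line adapted to a positive triangle has $y(2\lambda)=y^0+\lambda(2u-u')$ with $u,u'\in I$. This number lies in $[-\lambda,2\lambda]$ for the wide triangle. For $\Delta_j$ it lies in $[0,2\lambda]$, because $-1\le2u-u'\le1-(j-1)\mu$. The negative case is symmetric. □

**Lemma 5.2.** *There is $\Gamma_1=\Gamma_1(n)$ such that the numbers $\kappa_\iota=(\omega(P')/\nu)^{\Gamma_1m}$ satisfy $\sum_\iota\kappa_\iota\le1/(8\sqrt n)$, and the following holds for each label $\iota=(P',m,\nu)$. The map $B_{P'}$ is $\kappa_\iota^{-1}$-Lipschitz, and there is a convex $1$-Lipschitz function $\psi_\iota\ge0$ on $\mathbb R^n$ such that*

(i) *$\psi_\iota=0$ at all regular points with label $\iota$;*

(ii) *$\psi_\iota\ge\kappa_\iota$ on every child other than $P'$;*

(iii) *$(\psi_\iota)'_+\le0$ at every point of every child $P''$, along every line through that point adapted to $P''$.*

*Proof.* We start in the plane. Let $0<\eta\le1$, and let $\Lambda(t,y)=\pm(y-\tilde y(t))$, where $\tilde y$ is affine with slope in $[-1,1]$. Define

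$$\chi(t,y)=\max_{0\le\theta\le4}\Big(\frac\theta4\Big)^{2m}\Big[\Lambda(t,y)+\eta-\frac{2m}{2m+1}\,\theta\Big(t-\frac1m\Big)\Big].$$

This function is convex, nonnegative and $6$-Lipschitz. It vanishes where $\Lambda\le-\eta$ and $t\ge1/m$. Taking $\theta=\eta/2$ shows that $\chi\ge(\eta/8)^{2m+1}$ where $\Lambda\ge0$ and $t\le1$.

Consider a line with slope in $[-1,1]$ and a point on it with $t\le1$. Let $\Lambda'\in[-2,2]$ be the derivative of $\Lambda$ along the line. We claim that $\chi'_+\le0$ at this point in each of the following cases:

(α) $\Lambda'\le0$;

(β) $\Lambda\ge0$ at the point of the line with $t=3\lambda$;

(γ) $\Lambda<-\eta$ at the given point.

By the formula for the directional derivative of a maximum, $\chi'_+$ is the largest value of $(\theta/4)^{2m}(\Lambda'-\frac{2m}{2m+1}\theta)$ over the maximizing $\theta$. This expression is nonpositive for $\theta\in\{0,4\}$ and in case (α). A maximizer in $(0,4)$ satisfies $\Lambda+\eta=\theta(t-1/m)$ and $t\ge1/m$, which is impossible in case (γ). In case (β) with $\Lambda'>0$, the inequality $1/m\ge6\lambda$ gives

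$$\theta\Big(t-\frac1m\Big)=\Lambda+\eta>\Lambda'(t-3\lambda)\ge\Lambda'\,\frac{2m+1}{2m}\Big(t-\frac1m\Big).$$

Hence $\theta>\frac{2m+1}{2m}\Lambda'$, and the claim follows.

We now associate a planar function with each positive triangle. For negative triangles we use mirror images.

*The wide triangle.* Form $\chi_1,\chi_2$ from $\Lambda_1=y-t+\lambda$ and $\Lambda_2=-y$, with $\eta=1/\nu$, and take $\max\{\chi_1,\chi_2\}$. Case (α) always holds for $\Lambda_1$. For $\Lambda_2$, case (α) holds on lines adapted to positive triangles, and (β) on lines adapted to negative ones. Every other triangle lies in $\{\Lambda_1\ge0\}$ or in $\{\Lambda_2\ge0\}$, so the function is at least $(8\nu)^{-2m-1}$ there.

*The thin triangle $\Delta_j$.* Form $\chi_1,\chi_2$, with $\eta=1/\nu$, from

$$\Lambda_1=y-\lambda-(1-j\mu)(t-\lambda),\qquad\Lambda_2=\lambda+(1-(j+1)\mu)(t-\lambda)-y.$$

On a line adapted to a positive thin triangle, each of $\Lambda_1,\Lambda_2$ satisfies (α) or (β). Each $\Delta_{j'}$ with $j'\ne j$ lies in $\{\Lambda_1\ge0\}$ or in $\{\Lambda_2\ge0\}$.

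Next form $\chi_0$ from $\Lambda_0=t-\lambda-y$, with $\eta=\mu/2$. Case (γ) holds on the positive thin triangles. For all remaining triangles case (β) holds, and on them $\chi_0\ge\kappa_0:=(\mu/16)^{2m+1}$. Take

$$\max\{\chi_0,\ \kappa_0\chi_1/8,\ \kappa_0\chi_2/8\}.$$

Since $\chi_1,\chi_2\le7$ on $\{|y|\le t\le1\}$, this function equals $\chi_0$ near the remaining triangles. So its right derivative is nonpositive on every triangle, along the lines adapted to that triangle. On every triangle other than $\Delta_j$ it is at least $\kappa_0(8\nu)^{-2m-1}/8$.

Let $\psi^l$ be the planar function associated with $\Delta^l$, and put $\psi_\iota(t,y)=\frac16\max_l\psi^l(t,y_l)$. Then (i) and (iii) hold. Since $\nu\ge2$, property (ii) and the bound for $B_{P'}$ hold when $\Gamma_1$ is large. Finally,

$$\sum_\iota\kappa_\iota\le\big(2^{n-1}+(2/\mu)^{n-1}\lambda^{\Gamma_1}\big)\sum_{m\ge1,\ \nu\ge2}\nu^{-\Gamma_1m},$$

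which is at most $1/(8\sqrt n)$ when $\Gamma_1$ is large. □

We now iterate the subdivision. Let $\lambda_k=1/N_k$, $k\ge0$, where the integers $N_k\ge24$ are nondecreasing and $N_k\le k^{2/3}$ for large $k$. For $a\in P$, let $A_0$ be the identity. If $A_ka$ is regular for the parameter $\lambda_k$, let $\iota_k=(P',m,\nu)$ be its label and put $A_{k+1}=B_{P'}A_k$. Let $Z_0$ be the Borel set of points for which this process never stops. For $a\in Z_0$ put

$$P_k=A_k^{-1}(P),\qquad\Pi_k=\prod_{j<k}\kappa_{\iota_j}.$$

Distinct cells $P_k$ of generation $k$ have disjoint interiors. Each is a pyramid whose generators have slopes in $[-1,1]^{n-1}$. By Lemma 5.1(i) and the bound on the heights of children,

$$|P\setminus Z_0|\le\Gamma\sum_k\lambda_k^n,\qquad\operatorname{diam}P_k\le2\sqrt n\,\exp\Big(-\sum_{j<k}\lambda_j\Big)\to0.\tag{5.1}$$

**Lemma 5.3.** *There is $\Gamma_2=\Gamma_2(n)\ge1$ such that, for almost every $a\in Z_0$, $\Pi_k\ge\exp(-\Gamma_2k)$ for all large $k$.*

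*Proof.* On each child $P'$ for a parameter $\lambda$, define

$$\zeta(x)=\frac1t\log\frac1{\omega(P')\max\{\eta(x),\mu^2\}},$$

and put $\zeta=0$ outside the children. At a regular point with label $\iota$ we have $\log(1/\kappa_\iota)\le4\Gamma_1\zeta$. On a subset of a child of diameter at most $\mu^2/2$, the function $\zeta$ varies by a factor of at most $4$.

On all children $t\ge\lambda$ and $\zeta\le\Gamma t^{-1}\log(1/\lambda)$. The children with a thin factor occupy area at most $\Gamma\lambda t^{n-2}$ in the section at $t$. On the other children $\zeta\le2t^{-1}\eta^{-1/2}$, so the integral of $\zeta$ over their section is at most $\Gamma t^{n-5/2}$. Hence

$$\int_P\zeta\le\Gamma,\qquad\int_P\zeta^2\le\Gamma\log^3(1/\lambda).\tag{5.2}$$

Write $\zeta_k$ for the function belonging to $\lambda_k$. Let $R$ be a large power of $2$, and put $R'=\lceil R^{3/4}\rceil$. For $k<R$, the set $A_k(P_{k+R'})$ lies in a single child and has diameter at most

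$$2\sqrt n\exp(-R'\lambda_{2R})\le\lambda_k^{2n}/2.$$

Let $X_k$ be the mean of $\zeta_k$ over this set. Then $\zeta_k(A_ka)\le4X_k$, and $X_k$ depends only on the children chosen at steps $k,\dots,k+R'-1$.

Consider independent random choices in which, at each step, the child $P'$ has probability $|P'|/|P|$ and a blank has the remaining probability. Set $X_k=0$ if a blank occurs at one of the steps on which it depends. The probability of a finite sequence of children is the relative volume of the corresponding cell. By (5.2) and Jensen's inequality,

$$\mathbb EX_k\le\Gamma_3=\Gamma_3(n),\qquad\mathbb EX_k^2\le\Gamma\log^3R.$$

Also $X_j$ and $X_k$ are independent if $|j-k|\ge R'$. Chebyshev's inequality gives

$$\mathbb P\Big(\sum_{k<R}X_k>2\Gamma_3R\Big)\le\Gamma R^{-1/4}\log^3R.$$

Thus $\log(1/\Pi_R)\le32\Gamma_1\Gamma_3R$ outside a subset of $Z_0$ of measure at most $\Gamma R^{-1/4}\log^3R$. These measures are summable over the powers of $2$. The Borel–Cantelli lemma and the monotonicity of $\Pi_k$ complete the proof. □

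**Theorem 5.1.** *Let $\phi$ be a modulus with $I_n(\phi)<\infty$, and let $\varrho\in(0,1)$. Take $K=P$, $Y=\mathbb R^3$ and $C=\mathbb R^3_+$. There is a compact-valued mapping $F$, Lipschitz in the Hausdorff metric, such that (SOP) satisfies $(A_\phi)$ and*

$$|E\setminus H|>(1-\varrho)|K|.$$

*Proof. Step 1: the parameters.* Put $A=20\Gamma_2$ and $\bar\lambda_k=\sup\{b_i:w_i\ge k\}$ for $k\ge1$. This sequence is positive and nonincreasing. By (2.1),

$$\sum_k\bar\lambda_k^n\le\sum_iw_ib_i^n=\sum_i2^ib_i^{\,n-1}<\infty.$$

For $k\ge1$ let

$$N_k=\max\Big\{N_0,\ \Big\lfloor\min\Big\{k^{2/3},\ \frac1{8A\bar\lambda_k}\Big\}\Big\rfloor\Big\}.$$

By (5.1) and dominated convergence, $|Z_0|>(1-\varrho)|P|$ if $N_0$ is large. For large $k$ we have $\lambda_k\ge8A\bar\lambda_k$.

For $b\in Z_0$, consider the lines through $b$ that its map $A_k$ sends to $\lambda_k$-admissible lines. Their slopes form a compact set, which contains the slope of the line through the apex of $P_k$. By Lemma 5.1(ii) these sets decrease with $k$. Choose a slope $u(b)$ in their intersection, and put $d(b)=(1,u(b))$.

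*Step 2: a family of convex functions.* For $a\in Z_0$, using the labels and cells of $a$, define

$$g_a(x)=\sup_{k\ge0}\max\big\{\Pi_k^5\kappa_{\iota_k}^2\psi_{\iota_k}(A_kx),\ \ \Pi_{k+1}^5\operatorname{dist}(x,P_{k+1})\big\}.$$

The $k$th term is convex, vanishes at $a$, and is $\Pi_{k+1}^2$-Lipschitz. So $g_a$ is convex and $1$-Lipschitz. By (5.1) it vanishes only at $a$. We claim that

$$g_a'(b;d(b))\le0\qquad\text{for all }a,b\in Z_0.\tag{5.3}$$

Let $b\ne a$, and let $k$ be the last generation in which $a$ and $b$ have the same cell. By Lemma 5.2(ii), the first entry of the $k$th term is at least $\Pi_k^5\kappa_{\iota_k}^3$ at $b$. For $j>k$,

$$\psi_{\iota_j}(A_jb)\le\|A_jb-A_ja\|\le2\sqrt n\,\Pi_k/\Pi_j.$$

Hence all later terms, and the second entry of the $k$th term, are at most $2\sqrt n\,\Pi_k^5\kappa_{\iota_k}^4\le\frac14\Pi_k^5\kappa_{\iota_k}^3$ at $b$. They do not affect $g_a$ near $b$. The distance entries with index $j<k$ vanish near $b$. The entries $\psi_{\iota_j}\circ A_j$ with $j\le k$ have nonpositive derivative in the direction $d(b)$, by Lemmas 5.1(ii) and 5.2(iii). This proves (5.3) for $b\ne a$.

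If $b=a$, every term has nonpositive derivative in the direction $d(a)$, and the Lipschitz constants of the terms tend to $0$. So (5.3) holds in this case too.

Let $q(x)=1+t-\|x\|^2/(4n)$. On $P$ we have $3/4\le q\le2$ and $\nabla q\cdot d(b)\ge1/2$. Define

$$f_a=g_a^2/q\quad\text{on }P.$$

The function $(g,q)\mapsto g^2/q$ is convex, nondecreasing in $g\ge0$ and nonincreasing in $q>0$. Hence the $f_a$ are convex. They are uniformly Lipschitz, and they also satisfy (5.3).

*Step 3: a real parameter for the family.* We assign nested closed intervals to finite sequences of labels, starting from $[0,1]$. Inside an interval of length $\Pi_k$, choose disjoint intervals of lengths $3\Pi_k\kappa_\iota$, one for each possible next label $\iota$, and keep their middle thirds. Each $a\in Z_0$ thus determines a point $\vartheta(a)\in[0,1]$, and $\vartheta$ is Borel measurable.

Suppose that the labels of $a$ and $a'$ first differ at step $k$, and let $\Pi$ be the larger of their two numbers $\Pi_{k+1}$. Then $|\vartheta(a)-\vartheta(a')|\ge\Pi$, while $|g_a-g_{a'}|\le2\sqrt n\,\Pi^2$ on $P$. Therefore, with $M=12n$,

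$$|f_a-f_{a'}|\le M(\vartheta(a)-\vartheta(a'))^2\quad\text{on }P.\tag{5.4}$$

By Lemma 5.3 and Lusin's theorem, there are a compact set $Z_1\subseteq Z_0$ with $|Z_1|>(1-\varrho)|P|$ and an index $k_0$ such that $\vartheta$ is continuous on $Z_1$ and $\Pi_k\ge\exp(-\Gamma_2k)$ for all $a\in Z_1$ and $k\ge k_0$.

*Step 4: the modulus.* Let $a\in Z_1$. Let $x_1,x_2\in P$ have distance $r>0$ and midpoint $\bar x$. Denote by $\bar f,\bar g,\bar q$ the means of the values of $f_a,g_a,q$ at these two points. Since $q(\bar x)=\bar q+r^2/(16n)$,

$$f_a(\bar x)\le\frac{\bar g^2}{\bar q}\cdot\frac{\bar q}{q(\bar x)}\le\bar f\Big(1-\frac{r^2}{32n}\Big).$$

If $k\ge1$ and $\operatorname{diam}P_k\le r/4$, then one of $x_1,x_2$ is at distance at least $r/4$ from $P_k$. Hence

$$\bar f-f_a(\bar x)\ge c\,r^4\,\Pi_k^{10}.\tag{5.5}$$

Let $r\in[\delta_{i+1},\delta_i]$ with $i$ large, and take $k=\lfloor w_i/A\rfloor$. Then $k\lambda_k\ge8Akb_i\ge2^{i+2}$. So (5.1) gives $\operatorname{diam}P_k\le2\sqrt n\,\delta_{i+2}\le r/4$. Moreover $\Pi_k^{10}\ge\exp(-w_i/2)$, and $r^4\ge\exp(-w_i/2)$ because $b_i\to0$. Thus the right side of (5.5) is at least $c\phi(\delta_i)\ge c\phi(r)$. Also $r^2\geq\phi(r)$.

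For $r$ bounded away from $0$, we apply (5.5) with one fixed $k\geq k_0$. We conclude that, for some $\gamma>0$, the function $-q$ and all the functions $f_a$, $a\in Z_1$, satisfy the midpoint convexity inequality with gain $\gamma\phi(r)$.

*Step 5: the set-valued mapping.* For $x\in P$ and $\sigma\in[0,2M]$ define

$$h(x,\sigma)=\max_{a\in Z_1}\big[f_a(x)-M\vartheta(a)^2+\sigma\vartheta(a)\big],$$

$$F(x)=\big\{\big(h(x,\sigma),\ h(x,\sigma)-\sigma,\ -q(x)\big):0\le\sigma\le2M\big\}.$$

This mapping has compact values and is Lipschitz, hence $C$-continuous. The function $h$ is jointly convex, with midpoint gain $\gamma\phi(\|x_1-x_2\|)$. So a large positive multiple of $F$ satisfies $(A_\phi)$. This multiplication changes neither $E$ nor $H$, and it remains to show that $Z_1\subseteq E\setminus H$.

Let $a\in Z_1$ and $\vartheta=\vartheta(a)$. We have $h(x,\sigma)-\sigma\vartheta\ge f_a(x)-M\vartheta^2$, and by (5.4) equality holds for $\sigma=2M\vartheta$. Hence

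$$\min\{(1-\vartheta)z_1+\vartheta z_2:z\in F(x)\}=f_a(x)-M\vartheta^2.$$

If $F(x)\le^l_CF(a)$, it follows that $f_a(x)\le f_a(a)=0$, so $x=a$. Thus $a\in E$.

Let $b\in Z_1$ and $x_\rho=b+\rho d(b)$, which lies in $P$ for small $\rho>0$. The functions

$$a\mapsto\max\{0,\ f_a(x_\rho)-f_a(b)\}/\rho$$

are continuous on $Z_1$ by (5.4). They decrease to $0$ as $\rho\downarrow0$, by convexity and (5.3). By Dini's theorem the convergence is uniform. So there are numbers $o_\rho\to0$ with $h(x_\rho,\sigma)\le h(b,\sigma)+\rho o_\rho$ for all $\sigma$. Since $q(x_\rho)\ge q(b)+\rho/2$,

$$F(b)\subseteq F(x_\rho)+\rho\,(-o_\rho,-o_\rho,\tfrac12)+C.$$

For each $\varepsilon\in(0,\bar\varepsilon)$ we have $(0,0,\frac12)\in\operatorname{int}C_\varepsilon$. Hence $F(x_\rho)\ll^l_{C_\varepsilon}F(b)$ for small $\rho$. By Lemma 2.1(iv), $b\notin H$. □

Theorems 4.1 and 5.1 give the announced characterization.

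**Corollary 5.1.** *For $n\ge2$ and a modulus $\phi$, the following statements are equivalent.*

(i) *$I_n(\phi)=\infty$.*

(ii) *$|\partial E|=0$ for every problem on a convex body in $\mathbb R^n$ that satisfies $(A_\phi)$.*

(iii) *$|E\setminus H|=0$ for every such problem.*

(iv) *$|E\setminus H|=0$ for every such problem with $Y=\mathbb R^3$, $C=\mathbb R^3_+$ and a Lipschitz compact-valued objective.*

**Example 5.1.** Let $\phi(s)=\exp(-(\log(1/s))^\beta)$ for small $s$, where $\beta>1$. The statements of Corollary 5.1 hold if and only if $\beta\le n/(n-1)$. For instance, the modulus with $\beta=2$ guarantees that the improper solutions are null for two variables, but not for three.

**Remark 5.1.** Suppose that $F=\{(f_1,\dots,f_m)\}$ is single-valued, $C=\mathbb R^m_+$, and $(A_\phi)$ holds for an arbitrary modulus. Then $|\partial E|=0$.

Indeed, let $a\in\partial E\cap\operatorname{int}K$ be a point at which all $f_i$ are differentiable. By Lemma 2.2(iv), there is a unit vector $d$ with $\nabla f_i(a)\cdot d\ge0$ for all $i$. Since $a\in E$, there is an inclusion-minimal index set $I$ with $0\in\operatorname{conv}\{\nabla f_i(a):i\in I\}$. Let $I$ have $k+1$ elements. These gradients are orthogonal to $d$, and any $k$ of them are linearly independent. Hence $k<n$.

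The point $a$ is the unique minimizer of a positive combination of the $f_i$, $i\in I$. So any $k$ of these functions define an injective map of rank $k$ on the set of points sharing the index set $I$. This set is null by the coarea formula, and it has at most one point if $k=0$. Since there are finitely many index sets, the assertion follows. Thus, for finitely many criteria with the componentwise order, the phenomenon of Theorem 5.1 requires a set-valued objective.
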